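# Existence and Limits of Intermittent Target Output Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target output controllability is necessary, but not sufficient, for the existence of a target output controller. This paper determines how much regulation the necessary condition alone provides, for noise-free discrete-time linear systems with unconstrained inputs. The *duty* of a system is the largest long-run fraction of time at which its target output can be made zero from every initial state. Over all target output controllable systems with $r$ targets and a transfer matrix of rank $r-q$, whatever their state dimension, the infimum of the duty equals the infimum of the packing densities of sets of $q+1$ integers. This value is $1,1/2,1/4,1/7$ for $q=0,1,2,3$ and is of order $q^{-2}$ in general. For every system, the duty is rational and is attained by a periodic gain acting on the minimum-order augmented target output. Nevertheless, for each rational $\theta\in(0,1)$, it is undecidable whether the duty of a system with integer matrices exceeds $\theta$, although it is decidable whether it is at least $\theta$. For target output controllable systems, schedules of density at least $2/(r^2-r+2)$ are obtained from persistently exciting input and target data.

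## I. Introduction

In a large network, the available inputs often cannot steer the whole state, and control is directed at a few target outputs [4]. Target output controllability guarantees that these outputs can be brought to any value at one instant. It does not guarantee that they can be kept there, since uncontrollable modes may push them away again.

Fernando and Darouach [2] introduced target output controllers, which regulate the targets by assigning the poles of a closed subsystem. Zhang, Xu, Darouach and Fernando [1] gave data-driven rank tests for their existence and found the smallest augmentation of the targets that closes the subsystem. Fernando [3] subsequently characterized the systems for which some augmentation is controllable. All these conditions are strictly stronger than target output controllability, and when they fail the design procedure of [1] returns no controller.

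Classical theory also treats regulation as all or nothing. It characterizes when the output can be driven to zero [5], [6], and when it can follow every reference [7]. Periodic geometric control [8] and point-to-point tracking [9] can handle constraints at instants fixed in advance. To our knowledge, the densest feasible choice of instants has not been studied. The immediate guarantee for $n$ states is the fraction $1/n$, obtained by repeating a point-to-point transfer, and it vanishes for large networks.

This paper asks how far the results of [1] extend to all target output controllable systems. There are three contributions. First, the augmented target of [1] is always sufficient feedback information: with a periodic gain it achieves the optimal fraction, which no nonlinear or open-loop strategy improves. Such periodicity is not automatic, as optimal switching sequences for matrix products can be necessarily aperiodic [10]. Second, we replace $1/n$ by a bound that depends only on the rank deficiency of the transfer matrix, and we construct systems showing that it is exact. Third, rank tests like those of [1] cannot be extended to determine the optimal fraction, because no algorithm does so. Undecidability is known for switched systems [11], whereas the plant here is a single time-invariant linear system.

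Section II gives the preliminaries. Section III constructs optimal periodic controllers. Section IV determines the worst-case duty and gives a data-driven design. Section V proves undecidability, Section VI presents examples, and Section VII concludes.

**Notations.** Intervals of time are intervals of integers, and $\mathbb N=\{0,1,\dots\}$. For $S\subseteq\mathbb Z$, the upper density is $\bar d(S)=\limsup_{T\to\infty}|S\cap[0,T)|/T$. We call $S$ $h$-periodic if $S+h=S$. The rank and image of $M$ are $\mathrm{rk}\,M$ and $\mathrm{im}\,M$, and $A^{-1}V$ is the preimage of $V$.

## II. Preliminaries

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad z(t)=Fx(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $z(t)\in\mathbb R^r$ and $\mathrm{rk}\,F=r\ge1$. Let $\mathcal R$ be the reachable subspace. Put $\Gamma_j=F(B,AB,\dots,A^{j-1}B)$, with $\Gamma_0=0$. System (1) is *target output controllable* if $\mathrm{rk}\,\Gamma_n=r$. Let $\rho$ be the rank of $G(s)=F(sI-A)^{-1}B$ over $\mathbb R(s)$.

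Let $L=\binom FR$ have full row rank and the same row space as the observability matrix $O(A,F)$. This is the minimum-order augmentation of [1, Theorem 5]. Its kernel is $A$-invariant and lies in $\ker F$.

**Definition 1 (Duty).** The duty of (1) is
$$\delta=\inf_{x(0)}\ \sup_{u}\ \bar d\big(\{t\in\mathbb N: z(t)=0\}\big),$$
where $u$ ranges over all input sequences.

If a controller of [1] exists, placing its poles at zero gives $\delta=1$. The same holds if $(A,B)$ is controllable. Our interest is in the remaining systems.

**Definition 2 (Admissible Set).** A finite nonempty $P\subset\mathbb Z$ is admissible if, after translating it so that $\min P=n$, some input makes $z$ vanish on $P$ from each $x(0)$. A set $S\subseteq\mathbb Z$ is admissible if all its finite nonempty subsets are.

Let $V_t(S)$ be the subspace of states $x(t)$ from which some input makes $z$ vanish on $S\cap[t,\infty)$. As in geometric control [6], [8], these subspaces satisfy
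$$V_t=\begin{cases}\ker F\cap A^{-1}(V_{t+1}+\mathrm{im}\,B),&t\in S,\\ A^{-1}(V_{t+1}+\mathrm{im}\,B),&t\notin S.\end{cases}\tag{2}$$

**Lemma 1.** The following statements hold.

1. For each $t$ and $S$, $V_t(S)=V_t(S\cap(-\infty,N])$ for all large $N$.
2. Any translate with $\min P\ge n$ may be used in Definition 2. In particular, subsets of admissible sets are admissible.
3. For almost every $x(0)$, the set $\{t\ge n:z(t)=0\}$ is admissible for every input.
4. If $S$ is admissible, then $\mathrm{im}\,A^n\subseteq V_0(S)+\mathcal R$. For periodic $S$ the converse holds.

*Proof:* 1) The subspaces $V_t(S\cap(-\infty,N])$ decrease with $N$, so they eventually equal some $W_t\supseteq V_t(S)$. The $W_t$ satisfy (2). Hence a state in $W_t$ can be kept in $W_\tau$ for all $\tau\ge t$, and $W_t\subseteq V_t(S)$.

2) Let $\tau=\min P\ge n$. The states attainable at time $\tau$ form $A^\tau x(0)+\mathcal R$. Thus $z$ can be made zero on $P$ exactly from the subspace
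$$\{x(0):A^\tau x(0)\in V_\tau(P)+\mathcal R\}.\tag{3}$$
Since $\mathrm{im}\,A^\tau=\mathrm{im}\,A^n$, whether this subspace is $\mathbb R^n$ does not depend on the translate.

3) There are countably many inadmissible finite sets $P\subset[n,\infty)$, and (3) is a proper subspace for each. Take $x(0)$ outside their union.

4) The inclusion says that $V_0(S)$ can be reached at time $n$ from every $x(0)$. Equivalently, $z$ can always be made zero on $n+(S\cap\mathbb N)$. This holds for admissible $S$ by 1) and 2). If $S$ is periodic, every finite subset of $S$ has a translate in $n+(S\cap\mathbb N)$, which gives the converse. $\square$

## III. Existence and Design of Optimal Periodic Controllers

Target output controllability is not assumed in this section. We first realize a periodic admissible set by feedback.

**Lemma 2.** If $S$ is admissible and $h$-periodic, there is an $h$-periodic gain $K(t)$ such that $u(t)=K(t)Lx(t)$ gives $z(t)=0$ for all $t\in S\cap[n,\infty)$ and all $x(0)$.

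*Proof:* Put $V_t^j=V_t(S\cap[t+j,\infty))$. These subspaces are $h$-periodic in $t$, and parts 1) and 2) of Lemma 1 give the last equality in
$$\ker L\subseteq V_t^0\subseteq V_t^1\subseteq\dots\subseteq V_t^n=\mathbb R^n.$$
Each $x\in V_t^j$ admits a $u$ with $Ax+Bu\in V_{t+1}^{\max(j-1,0)}$. For $x\in\ker L$ we may take $u=0$.

For $0\le t<h$, choose a basis adapted to this chain. Assign such an input to each basis vector, using the first subspace that contains it, and extend linearly and periodically. The resulting feedback vanishes on $\ker L$, so it has the form $K(t)L$. It yields $x(t)\in V_t^0$ for $t\ge n$, and $V_t^0\subseteq\ker F$ for $t\in S$. $\square$

Recursion (2) may generate infinitely many subspaces, so maximizing the density is not a problem on a finite graph. The next proof uses only that there are countably many.

**Theorem 1 (Periodic Optimality).** Every system (1) has a periodic admissible set of density $\delta$, and no admissible set has larger upper density. Hence $\delta$ is rational, and a periodic law $u(t)=K(t)Lx(t)$ achieves at least this fraction from every initial state. From almost every initial state, no input achieves more.

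*Proof:* Let $\Omega\subseteq\{0,1\}^{\mathbb Z}$ be the family of admissible sets. It is compact, because inadmissibility is witnessed by a finite subset. It is also invariant under the shift $\sigma S=S-1$ and its inverse. Let $\chi(S)$ be $1$ if $0\in S$ and $0$ otherwise.

We use two standard facts. First, the maximum $d^*$ of $\int\chi\,d\mu$ over invariant probability measures on $\Omega$ is attained by an ergodic measure $\mu$, and every upper time average of $\chi$ is at most $d^*$ [12]. Thus $\bar d(S)\le d^*$ on $\Omega$, and $\delta\le d^*$ by Lemma 1(3). Second, if $\mu(E)>0$, the first return time $\tau$ to $E$ is finite almost everywhere on $E$, and Kac's formula [13] gives
$$\int_E\ \sum_{t=0}^{\tau(S)-1}\big(\chi(\sigma^tS)-d^*\big)\,d\mu(S)=\int_\Omega(\chi-d^*)\,d\mu=0.\tag{4}$$

By Lemma 1(1), $V_0(S)$ is the eventual value of $V_0(S\cap[0,N])$. So $S\mapsto V_0(S)$ takes countably many values and has Borel level sets. Choose $V$ such that $E=\{S\in\Omega:V_0(S)=V\}$ has positive measure. By (4), some $S\in E$ with finite return time $h$ satisfies
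$$|S\cap[0,h)|\ge d^*h,\qquad V_0(S)=V_h(S)=V.$$

Let $S^*=(S\cap[0,h))+h\mathbb Z$. From any state in $V$, we can make $z$ vanish on $S\cap[0,h)$ and be in $V$ again at time $h$. Repeating this shows that $V_0(S)\subseteq V_0(S^*)$. Both directions of Lemma 1(4) now show that $S^*$ is admissible. Lemma 2 gives $\delta\ge\bar d(S^*)\ge d^*\ge\delta$. The last claim follows from Lemma 1(3). $\square$

**Remark 1.** Let $\Phi(t)$ be the transition matrix under an $h$-periodic linear state feedback. For almost every $x(0)$, the zero set of $z$ is $\{t:F\Phi(t)=0\}$. Since $\Phi(t+h)=\Phi(t)\Phi(h)$, this set is closed under $t\mapsto t+h$, so its density is a multiple of $1/h$. In particular, a constant gain achieves only $0$ or $1$.

**Corollary 1.** Let $k_T$ be the largest size of an admissible subset of $[0,T)$. Then
$$k_T/(T+n)\le\delta\le k_T/T.\tag{5}$$
For rational $A,B,F$ and $\theta$, it is decidable whether $\delta\ge\theta$.

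*Proof:* The upper bound follows from Theorem 1. For the lower bound, repeat an admissible subset of $[0,T)$ with $n$ unconstrained instants before each copy.

Each $k_T$ is computable from (2) and (3). By (5), $\delta<\theta$ if and only if $k_T<\theta T$ for some $T$. By Theorem 1, $\delta\ge\theta$ if and only if some periodic set of density at least $\theta$ is admissible. A periodic set can be tested by Lemma 1(4), since $V_0(S)$ is obtained by iterating (2) over whole periods from $\mathbb R^n$ until the subspace stops decreasing. Run both searches in parallel. $\square$

**Remark 2.** The optimal gain need not keep the reachable states bounded, but this can be repaired at an arbitrarily small loss. Let $P\subseteq[0,T)$ be admissible of size $k_T$, put $h=T+2n$, and let $\mathcal C$ be a complement of $\mathcal R$. From every state one can make $z$ vanish on $n+P$ and then reach $\mathcal C$ at time $h$. Running (2) backwards from $V_h=\mathcal C$ therefore gives $V_0=\mathbb R^n$. Choose full-state gains that map each $V_t$ into $V_{t+1}$, and repeat them. Then $\Phi(h)\mathcal R\subseteq\mathcal R\cap\mathcal C=\{0\}$, so the only nonzero eigenvalues of $\Phi(h)$ are $h$th powers of uncontrollable eigenvalues of $A$. The guaranteed fraction $k_T/(T+2n)$ tends to $\delta$.

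## IV. Worst-Case Duty Under Target Output Controllability

### A. Packing Densities

A set $S$ *packs* a finite set $D\subset\mathbb Z$ if the translates $t+D$, $t\in S$, are pairwise disjoint. Let $\pi(D)$ be the supremum of $\bar d(S)$ over such $S$, and put
$$p_k=\inf_{|D|=k}\pi(D).$$
The sequence $p_k$ is nonincreasing. Its order of magnitude is due to Weinstein [14], and we include a short proof of the bounds we need.

**Lemma 3.** We have $2/(k^2-k+2)\le p_k\le1/\lfloor(k+1)^2/4\rfloor$. Moreover, $(p_1,p_2,p_3,p_4)=(1,\frac12,\frac14,\frac17)$.

*Proof:* Choose the elements of $S$ greedily from left to right in $\mathbb N$. Each choice excludes at most $\binom k2$ later integers, which gives the lower bound.

If the differences of $D$ include $1,\dots,N-1$, then $\pi(D)\le1/N$. For $a+b=k+1$, the set $\{0,\dots,a-1\}\cup\{ja-1:2\le j\le b\}$ has this property with $N=ab$. The sets $\{0,1\}$, $\{0,1,3\}$ and $\{0,1,4,6\}$ have it with $N=2,4,7$. $\square$

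### B. The Exact Guarantee

**Lemma 4.** Let $P\subset[n,\infty)$ be finite. Suppose that $\sum_{t\in P}s^tc_tG(s)\ne0$ for every nonzero family of rows $c_t\in\mathbb R^{1\times r}$. Then the values $z(t)$, $t\in P$, can be prescribed arbitrarily from every $x(0)$.

*Proof:* Otherwise the linear map from inputs to $(z(t))_{t\in P}$, with $x(0)=0$, is not onto. Some nonzero family $(c_t)$ then satisfies
$$\kappa_j:=\sum_{t\in P,\ t>j}c_tFA^{t-1-j}B=0\qquad\text{for all }j\ge0.$$
With $v=\sum_tc_tFA^{t-n}$, we have $\kappa_j=vA^{n-1-j}B$ for every integer $j<n$. As this vanishes for $0\le j<n$, the Cayley–Hamilton theorem gives $\kappa_j=0$ for $j<0$ too. But $\kappa_j$ is the coefficient of $s^j$ in the expansion of $\sum_ts^tc_tG(s)$ at infinity, a contradiction. $\square$

**Theorem 2 (Worst-Case Duty).** Let $1\le\rho\le r$ and $q=r-\rho$.

1. For every target output controllable system with $r$ targets and transfer rank $\rho$, there is a set $D$ of at most $q+1$ integers such that every set packing $D$ is admissible. Hence
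$$\delta\ge p_{q+1}\ge\frac{2}{q^2+q+2}.$$
2. For every set $D$ of $q+1$ integers, there is such a system with $\delta\le\pi(D)$. Its matrix $A$ is diagonalizable, and its only uncontrollable state is a constant $\xi$. If $\xi\neq0$, then under every input even the set $\{t:\|z(t)\|_\infty<|\xi|/2\}$ has upper density at most $\pi(D)$.

Consequently, the infimum of $\delta$ over these systems is exactly $p_{q+1}$.

*Proof:* 1) Choose $\rho$ rows of $G$ that form a basis of its row space over $\mathbb R(s)$. Write each nonzero element $g$ of that space in coordinates $(g_1,\dots,g_\rho)\in\mathbb R(s)^\rho$. Define its *lead* as $(i,\deg g_i)$, where $g_i$ is the first nonzero coordinate and the degree is that of the numerator minus that of the denominator.

Elements with pairwise distinct leads are linearly independent over $\mathbb R$. Indeed, in a nontrivial combination, consider the terms with the least $i$. The one of largest degree among them cannot be cancelled.

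By target output controllability, $c\mapsto cG$ is injective on $\mathbb R^{1\times r}$. Its image has real dimension $r$, so its nonzero elements have at most $r$ distinct leads. The chosen basis rows supply the leads $(1,0),\dots,(\rho,0)$. Therefore the set $D$ of degrees occurring in the leads has at most $r-\rho+1$ elements.

If $c_t\ne0$, the degree in the lead of $s^tc_tG$ belongs to $t+D$. When $S$ packs $D$, these leads are distinct for distinct $t\in S$. Lemma 4 then applies to every finite subset of $S$, translated into $[n,\infty)$. So $S$ is admissible, and Theorem 1 gives $\delta\ge\pi(D)\ge p_{q+1}$.

2) Translate $D=\{d_1,\dots,d_{q+1}\}$ so that its least element is $1$, and let $N=\max D$. Consider the ring
$$\begin{aligned}\eta_1(t+1)&=\eta_N(t)+u_1(t),&\eta_j(t+1)&=\eta_{j-1}(t)\quad(2\le j\le N),\\ \xi(t+1)&=\xi(t),&z_i(t)&=\eta_{d_i}(t)+i\,\xi(t)\quad(1\le i\le q+1).\end{aligned}\tag{6}$$
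Append $\rho-1$ states that are themselves targets, with $z_{q+j}(t+1)=u_j(t)$ for $2\le j\le\rho$. The matrix $A$ is the direct sum of a permutation matrix and a zero matrix, so it is diagonalizable. All states except $\xi$ are reachable. Hence the system is target output controllable, and its transfer rank is $\rho$.

For $t\ge N$ and $i\le q+1$, we have $z_i(t)=\eta_1(t-d_i+1)+i\xi$. If $t,t'\ge N$ and $t-t'=d_i-d_j$ with $i\ne j$, then
$$z_i(t)-z_j(t')=(i-j)\xi,$$
whatever the input. So $\|z(t)\|_\infty$ and $\|z(t')\|_\infty$ cannot both be less than $|\xi|/2$. The instants $t\ge N$ with $\|z(t)\|_\infty<|\xi|/2$ therefore pack $D$. $\square$

The case $q=0$ is the classical right-invertible case [7]. The case $q=1$ says that a system missing one unit of rank can be regulated at least half of the time, however many states and uncontrollable modes it has.

### C. Data-Driven Design

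As in [1], let $U_{i,t,M}$ be the block Hankel matrix of a recorded input, with first sample $i$, $t$ block rows and $M$ columns. Write $U_{i,M}$ when $t=1$, and similarly for $X$ and $Z$. The following is [1, Assumption 2] with depth $2n$.

**Assumption 1.** The matrix $\binom{U_{0,2n,M}}{X_{0,M}}$ has full row rank.

From input and target data alone, define
$$H=\binom{U_{0,n,M}}{Z_{0,n,M}},\qquad\gamma_j=\mathrm{rk}\binom{H}{Z_{n+j,M}}-\mathrm{rk}\,H\quad(0\le j\le n),$$
and $J=\{j\in[1,n]:\gamma_j>\gamma_{j-1}\}$.

**Theorem 3 (Data-Driven Schedule).** Under Assumption 1, system (1) is target output controllable if and only if $\gamma_n=r$. In that case $|J|\le r$, and every set packing $J$ is admissible.

*Proof:* The row space of $H$ is spanned by the rows of $O(A,F)X_{0,M}$ and $U_{0,n,M}$. Modulo this space,
$$Z_{n+j,M}\equiv\sum_{i=0}^{j-1}FA^{j-1-i}B\,U_{n+i,M},$$
and the rows of $U_{n,n,M}$ are independent. Hence $\gamma_j=\mathrm{rk}\,\Gamma_j$, which gives the test and $|J|\le r$.

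Suppose that $\gamma_n=r$. For $c\ne0$, the largest degree of an entry of $cG$ is $-j$, where $j$ is the least index with $c\Gamma_j\ne0$. This index lies in $J$. If $S$ packs $J$, the sets $t-J$, $t\in S$, are disjoint. Nonzero terms $s^tc_tG$ then have distinct largest degrees, and Lemma 4 applies. $\square$

The resulting design is as follows. Unlike the procedure of [1], it does not require the augmented subsystem to be controllable.

1. Compute $\gamma_0,\dots,\gamma_n$. Stop if $\gamma_n<r$.
2. Pack $J$ greedily. Each decision depends on a bounded number of earlier ones, so the result is eventually periodic. Extend its periodic part to a set $S\subseteq\mathbb Z$, whose density is at least $2/(r^2-r+2)$.
3. Using state data as in [1, Section IV], find $L,T_1,T_2$ with $Lx(t+1)=T_2Lx(t)+T_1u(t)$.
4. Apply Lemma 2 to $S$ and the triple $(T_2,T_1,(I_r\ \ 0))$, which has the same target trajectories as (1).

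**Remark 3.** Step 1 cannot be replaced by the pencil test in [1, Corollary 1], which is not sufficient even for diagonalizable $A$. For $A=\mathrm{diag}(1,2,0)$, $B=(0,0,1)^\top$ and $F=(1,1,0)$, the matrix $(sF-FA\ \ FB)$ has rank one for all $s$, yet $\Gamma_3=0$. See also [3].

## V. Undecidability of the Optimal Duty

Theorem 1 gives no bound on the optimal period. We now show that no computable bound exists. The first step is to make a time-invariant system enforce equations that depend on the schedule.

Fix positive integers $h$ and $\ell$. A *rule* consists of a set $Q\subseteq[0,\ell)$ with $|Q|\ge2$ and a scalar expression
$$e(t)=b_0y(t)+b_1y(t+h)+b$$
in a signal $y:\mathbb Z\to\mathbb R^2$, with integer coefficients. The rule *fires* at $t$ on a set $P$ if $t+Q\subseteq P$.

**Lemma 5.** From a finite nonempty list of rules, one can compute a target output controllable system with integer matrices and the following property. A finite set $P$ is admissible if and only if some signal $y$ satisfies $e(t)=0$ for every rule and every $t$ at which it fires on $P$. The pair $(A,B)$ does not depend on the coefficients of the rules.

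*Proof:* For each rule, fix $a^*\in Q$ and introduce new scalar signals $v_a$, $a\in Q\setminus\{a^*\}$. Let $u(t)$ collect the values at time $t+h+1$ of $y$ and of all these signals. Let the state consist of the last $\ell+h$ inputs and a constant $\xi$. Then $x(t)$ holds all signal values on $(t-\ell,t+h]$, and for $t\ge n$ these values are freely chosen.

Write $e_\xi$ for $e$ with $b$ replaced by $b\xi$. Give each rule the $|Q|$ targets defined by
$$z_a(t+a)=v_a(t)\quad(a\ne a^*),\qquad z_{a^*}(t+a^*)=e_\xi(t)-\sum_{a\ne a^*}v_a(t).\tag{7}$$
Each target is a fixed integer linear function of the current state.

For a given rule and $t$, the $|Q|$ quantities in (7) sum to $e_\xi(t)$. Any $|Q|-1$ of them can be set arbitrarily through the values $v_a(t)$, which occur in no other such group. Thus requiring $z=0$ on $P\subset[n,\infty)$ imposes $e_\xi(t)=0$ if $t+Q\subseteq P$, and imposes nothing on $y$ otherwise. By scaling, these equations are solvable for all $\xi$ if and only if they are solvable for $\xi=1$.

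Finally, prescribing $z(n)$ fixes at most one quantity in each group. Since $|Q|\ge2$, the system is target output controllable. $\square$

**Theorem 4 (Undecidability).** For every rational $\theta\in(0,1)$, there is a fixed integer pair $(A,B)$ for which the following problem is undecidable: given an integer matrix $F$ such that (1) is target output controllable, decide whether $\delta>\theta$. Moreover, no computable function of $F$ bounds the least period of an optimal periodic gain.

*Proof:* Let $(\alpha_i,\beta_i)$, $1\le i\le5$, be pairs of words over $\{1,2\}$. A *solution* is a sequence $i_1,\dots,i_l$ with $i_1=1$ and $\alpha_{i_1}\cdots\alpha_{i_l}=\beta_{i_1}\cdots\beta_{i_l}$. The Post correspondence problem with five pairs is undecidable [15]. It remains so under the requirement $i_1=1$, since each pair can be tried in first position.

We use the arithmetic encoding of Paterson [16]. With $\langle\alpha\rangle$ the value of $\alpha$ in base three, put
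$$\varphi_i(y)=\big(3^{|\alpha_i|}y_1+\langle\alpha_i\rangle,\ 3^{|\beta_i|}y_2+\langle\beta_i\rangle\big).$$
Then $1,i_2,\dots,i_l$ is a solution if and only if $\varphi_{i_l}\circ\dots\circ\varphi_{i_2}\circ\varphi_1(0)$ has equal coordinates.

*Step 1: A code.* Choose $h$ such that $w=\theta h$ is an integer with $5\le w\le h-16$. Define subsets of $[0,h)$ by
$$C_i=[1,w)\cup\{w+2i\}\quad(1\le i\le5),\qquad C_0=[1,w)\cup\{w+12,w+14\}.$$
Call $[1,w)$ the *frame* and the other points *marks*. Note that $|C_0|=w+1$, while $|C_i|=w$ for $i\ge1$. A *codeword* is a set $\mathcal X=\bigcup_{j\in\mathbb Z}(t_j+C_{a_j})$ with $t_j=t_0+jh$, for any $t_0\in\mathbb Z$ and any letters $a_j\in\{0,\dots,5\}$. Its *blocks* are the intervals $[t_j,t_j+h)$. We claim that
$$|\mathcal X\cap(t+C_a)|\ge w\iff t=t_j\text{ and }a=a_j\text{ for some }j.\tag{8}$$

The backward implication is clear. For the forward one, at most one point of $t+C_a$ lies outside $\mathcal X$. So $t+[1,w)$ contains two adjacent points of $\mathcal X$. Marks are isolated, so these points lie in the frame of some block $j$. That frame has two points outside $\mathcal X$ on each side, which forces $|t-t_j|\le1$.

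If $t=t_j\pm1$, then one frame point of $t+C_a$ lies outside $\mathcal X$, and by parity so do its marks. This is impossible, so $t=t_j$. If $a\ne a_j$, the intersection has only $w-1$ points. This proves (8).

*Step 2: The system.* Put $\ell_0=h(2h+2)$ and $\ell=2\ell_0$. Apply Lemma 5 to the following rules, using one rule for each scalar equation.

- (R1) For each $Q\subseteq[0,\ell)$ contained in no codeword: $1=0$.
- (R2) For $Q=C_i$, $1\le i\le5$: $y(t+h)=\varphi_i(y(t))$.
- (R3) For each $w$-element set $Q\subset C_0$: $y_1(t)=y_2(t)$ and $y(t+h)=\varphi_1(0)$.

Every set $Q$ has at least two elements, because every singleton lies in a codeword. The sets $Q$, and hence $(A,B)$, depend only on $\theta$.

Call $t$ an *anchor* of a set $S$, with letter $a$, if $|S\cap(t+C_a)|\ge w$. The rules (R2) and (R3) for a letter fire exactly at the anchors with that letter.

*Step 3: A solution gives $\delta>\theta$.* Given a solution $1,i_2,\dots,i_l$, take the codeword that repeats the letters $0,i_2,\dots,i_l$. Rule (R1) never fires. By (8), the other rules fire only at block starts, with the letter of the block. They are satisfied by the periodic repetition of the successive values $\varphi_{i_j}\circ\dots\circ\varphi_1(0)$. The codeword is therefore admissible, and its density is $\theta+1/(lh)$.

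*Step 4: Without a solution, $\delta\le\theta$.* By Theorem 1, it suffices to bound the density of a periodic admissible set $S$. For an interval $I$, define the excess
$$\mathrm{ex}(I)=|S\cap I|-\theta|I|.$$
By (R1), whenever $|I|\le\ell$, the set $S\cap I$ lies in a codeword $\mathcal X$. This has three consequences.

(a) A block of $\mathcal X$ inside $I$ has excess at most $1$ if its letter is $0$, and at most $0$ otherwise. If its start is not an anchor of $S$, its excess is at most $-1$.

(b) If $t$ is an anchor with letter $a$ and $[t,t+h)\subseteq I$, then by (8) this interval is a block of $\mathcal X$ with letter $a$. In particular, each anchor has a unique letter.

(c) An interval without anchors and of length at least $\ell_0$ has excess at most $-2$. To see this, cut it into pieces of lengths between $\ell_0$ and $\ell$. Each piece contains at least $2h$ whole blocks of its codeword and at most $2h-2$ other positions. Now apply (a).

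If $S$ has no anchors, (c) gives $\bar d(S)\le\theta$. Otherwise, let $t<t'$ be consecutive anchors. Put $\epsilon=1$ if the letter at $t$ is $0$, and $\epsilon=0$ if not. Then
$$\mathrm{ex}([t,t'))\le\begin{cases}\epsilon,&t'=t+h,\\ \epsilon-1,&t'\ne t+h.\end{cases}\tag{9}$$
If $t'-t\le\ell_0$, this follows from (a) and (b) with $I=[t,t'+h)$. If $t'-t>\ell_0$, then (c) applied to $(t,t')$ bounds the excess by $-1$.

Between two successive anchors with letter $0$, some consecutive anchors must be at a distance other than $h$. Otherwise there are anchors $t,t+h,\dots,t+lh$ with letters $0,i_2,\dots,i_l,0$. Lemma 5, applied to $S\cap[t,t+(l+1)h)$, would then make $1,i_2,\dots,i_l$ a solution.

Summing (9), the excess from any anchor to any later one is at most $1$. This holds over arbitrarily many periods of $S$, so $\bar d(S)\le\theta$.

Steps 3 and 4 prove undecidability. By Remark 1, a computable bound on an optimal period would bound the denominator of $\delta$. Corollary 1 would then determine $\delta$ exactly and decide whether $\delta>\theta$. $\square$

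For instance, one can decide whether the targets can be made zero at least 99% of the time, but not whether they can be made zero more than 99% of the time. This holds with the model known exactly, so it cannot be overcome by collecting more data. The pair $(A,B)$ in the proof is very large, and we make no claim about small dimensions.

## VI. Numerical Examples

Both cases use the single-input ring (6). It is target output controllable, but here $\delta<1$, so no controller of [1] exists at any order.

*Case 1: A worst system with four targets.* Take $D=\{1,2,5,7\}$, so that $n=8$ and $q=3$. The positive differences of $D$ are $1,\dots,6$, and Theorem 2 gives $\delta=1/7$. An optimal controller is
$$u(t)=-\eta_7(t)-c(t)\xi,\qquad(c(0),\dots,c(6))=(4,0,3,0,0,2,1),$$
with $c$ of period seven. For $t\ge7$ it gives $z_i(t)=(i-c(t-d_i))\xi$, which vanishes for all $i$ when $7$ divides $t$. No target output controllable system with four targets, of any state dimension, has a smaller duty.

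*Case 2: Equal spacing is insufficient.* Take $D=\{1,1+a\}$, so that $r=2$ and $n=a+2$. Then $\delta=1/2$, attained on $[0,a)+2a\mathbb Z$. However, $j\mathbb Z$ is inadmissible whenever $j$ divides $a$. For $a=60$, equally spaced instants achieve at most $1/7$. For $a=\mathrm{lcm}(1,\dots,h)$, they achieve at most $1/(h+1)$. Thus zeroing the targets at a slower uniform rate has no dimension-free guarantee, even with two targets.

## VII. Conclusion

Target output controllability alone guarantees regulation on a fraction $p_{q+1}$ of the time, where $q$ is the rank deficiency of the transfer matrix, and this guarantee cannot be improved. For each system, a periodic gain on the minimum-order augmented target is optimal, but no algorithm computes the exact optimal fraction in general. The leading constant in $p_{q+1}=\Theta(q^{-2})$ is not determined here; Theorem 2 identifies it with that of the integer packing problem. Other open questions are the decidability of $\delta>\theta$ for single-input systems and the effect of input bounds and noisy data.
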